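# A Dichotomy for Integrating Probability Constraints into Bayesian Nets of Fixed Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the structures for which probability constraints can be integrated efficiently into a Bayesian network (BN) with a nearly minimal change. The DAG is fixed, the variables may have any number of states, and the constraints bound the expectations of $m$ bounded functions. If the DAG is Markov equivalent to a transitive DAG, a randomized algorithm matches the globally best BN of that structure to within $\varepsilon$, in both constraint error and I-divergence. For input length $L$ and divergence budget $K$ it takes time $L^{\mathrm{poly}(K,\log m,1/\varepsilon)}$. For every other DAG the problem is NP-hard, even for one constraint on one event, bounded $K$ and constant $\varepsilon$. The algorithm rests on a finite de Finetti theorem for transitive BNs, whose rate is polynomial and independent of the number of states.

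## 1 THE PROBLEM AND THE DICHOTOMY

Let $G$ be a DAG on $V=\{1,\dots,n\}$, numbered so that parents precede children, and let $\pi_v$ be the parent set of $v$. Each variable $x_v$ has finitely many states. Write $\mathbf P_G$ for the set of joint distributions (JPDs) that are products of conditional probability tables (CPTs) on $G$. Given $P\in\mathbf P_G$ and some constraints, Peng and Zhang [1], following [2], ask for a JPD $P'$ with three properties:

**C1:** $P'$ satisfies the constraints;

**C2:** $P'\in\mathbf P_G$;

**C3:** the I-divergence $I(P'\|P)=\sum_xP'(x)\log\frac{P'(x)}{P(x)}$ is as small as possible.

We express constraints by *tests* $f_1,\dots,f_m$, which are functions of $x$ with values in $[-1,1]$, and put

$$\mathrm{err}(P')=\max_j \mathbb E_{P'}f_j .$$

A low dimensional constraint $R(y)$, where $y$ takes $r$ values, gives the $2^r$ tests $\mathbf 1[y\in E]-R(E)$. Their error is the total variation (TV) distance between $P'(y)$ and $R(y)$. Here $y$ may be a group of variables or any other function of $x$. The latter is the same as constraining the marginal of an added deterministic child.

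For a fixed $G$ we study the following problem. The input consists of the state spaces, $P$, the tests written as tables, and numbers $\eta$, $K\ge0$ and $\varepsilon\in(0,1)$. All numbers are rational, and $L$ is the input length. It is promised that some $P^*\in\mathbf P_G$ has $\mathrm{err}(P^*)\le\eta$ and $I(P^*\|P)\le K$. The task is to find

$$P'\in\mathbf P_G\quad\text{with}\quad \mathrm{err}(P')\le\eta+\varepsilon,\qquad I(P'\|P)\le K+\varepsilon. \tag{1}$$

Trying $K=0,\varepsilon,2\varepsilon,\dots$ approximates the global minimum in C3. A positive $\eta$ covers constraints that are inconsistent with each other or with $G$.

The algorithm E-IPFP of [1,2] alternates between fitting the constraints and restoring the structure. Each step takes time polynomial in the size of the JPD. However, $\mathbf P_G$ is in general not convex, and the monotonicity property shown in [1] gives neither global minimality nor a bound on the number of steps. Exhaustive search over the CPTs takes time exponential in their size. We ask for which structures (1) can be solved in time polynomial in the size of the JPD.

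A DAG is *transitive* if $u\to v\to w$ implies $u\to w$. Two DAGs are *Markov equivalent* if they define the same set $\mathbf P_G$ for all state spaces.

**Theorem 1.** *Fix a DAG $G$.*

*(a) Suppose $G$ is Markov equivalent to a transitive DAG. Then there are a constant $c=c(G)$ and a randomized algorithm with running time*

$$L^{((K+\log m+2)/\varepsilon)^{c}}$$

*that returns a BN with probability at least $1/2$ when the promise holds. Every BN it returns satisfies (1).*

*(b) Suppose it is not. Then there are constants $K_0,\varepsilon_0>0$ such that, given $P\in\mathbf P_G$, an event $E$ and $K\le K_0$, it is NP-hard to distinguish these two cases:*

- *some $P'\in\mathbf P_G$ has $P'(E)=1$ and $I(P'\|P)\le K$;*
- *no $P'\in\mathbf P_G$ has $P'(E)\ge1-\varepsilon_0$ and $I(P'\|P)\le K+\varepsilon_0$.*

The time in (a) is polynomial for fixed $K$, $m$ and $\varepsilon$. If the nonzero probabilities of $P$ are at least $L^{-O(1)}$, every finite divergence is $O(\log L)$. The time is then quasi-polynomial for fixed $\varepsilon$, with no restriction on the divergence or on $m$. Part (a) covers, for example, naive Bayes structures, all two-layer structures and the chain on three nodes. The chain on four nodes falls under (b). For such structures no variant of E-IPFP can reach (1) in polynomial time unless P = NP.

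The models in (a) are known in statistics as lattice conditional independence models [3]. Transitivity is also analogous to the partially nested information structures of team theory [4]. Earlier work on changing CPTs proves hardness when the graph is part of the input [5], or gives algorithms for one CPT or a few parameters [6,7]. We know of no earlier classification by structure.

Our algorithm keeps the idea of [1] that the structure should be treated as one more constraint. It makes that constraint linear by passing to replicas of the network, and it draws on three earlier lines of work.

- Symmetric replicas underlie the inflation technique, whose completeness is proved in [8]. That proof rounds to an empirical model on few states, so it does not control C3.
- Rounding by conditioning and the chain rule appears in [9,10,11]. It yields quasi-polynomial algorithms for games with independent questions [11], which were also found by sampling [12].
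- Representation theorems of Aldous–Hoover type are known for infinite arrays indexed by a DAG [13] and, approximately, for finite arrays [14].

Theorem 2 below is a finite representation theorem that rounds to a BN on the original state spaces and does not increase the expected divergence. Its rate is polynomial and does not depend on the numbers of states.

## 2 THE REPLICA NETWORK

In Sections 2 and 3, $G$ is transitive. Put $D_v=\pi_v\cup\{v\}$ and $[k]=\{1,\dots,k\}$. A set of nodes is *ancestral* if it contains the parents of its members. By transitivity $\pi_v$ and $D_v$ are ancestral. Every proper ancestral subset of $D_v$ lies in $\pi_v$. The chain rule gives $I(B\|P)=\sum_vI_v(B)$ for $B\in\mathbf P_G$, where

$$I_v(B)=\sum_{x_{\pi_v}}B(x_{\pi_v})\,I\big(B(x_v\mid x_{\pi_v})\,\|\,P(x_v\mid x_{\pi_v})\big).$$

Fix integers $k$ and $N$. Give node $v$ the index set $S_v=[N]\sqcup[k]^{D_v}$. The members of $[N]$ are *reference indices* and the others are *sample indices*.

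The *replica network* has a copy $X_{v,i}$ of $x_v$ for each $i\in\prod_{u\in D_v}S_u$. The parents of $X_{v,i}$ are the variables $X_{u,\,i|D_u}$ for $u\in\pi_v$. Its descendants are the variables $X_{w,i'}$ with $v\in\pi_w$ and $i'|D_v=i$. For a BN $B$ on $G$, let $B^{\rm rep}$ be the JPD obtained by giving each copy of $x_v$ the CPT of $v$ in $B$.

Permuting each $S_v$ separately gives an automorphism of the replica network. A JPD $Q$ on the replica network is *symmetric* if it is invariant under all these automorphisms. Symmetry is a linear condition, and $B^{\rm rep}$ satisfies it.

Let $Y$ and $Z$ be disjoint sets of replica variables. Call $Z$ *admissible* for $Y$ if $Y\cup Z$ contains all parents of members of $Y$, and $Z$ contains no descendant of a member of $Y$. In that case let $P(Y\mid Z)$ be the product of the CPT entries of $P$ for the members of $Y$, and put

$$\Phi(Y\mid Z)=\mathbb E_Q\, I\big(Q(Y\mid Z)\,\|\,P(Y\mid Z)\big).$$

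If $Z\subseteq W$ are both admissible for $Y$, then

$$\Phi(Y\mid W)=\Phi(Y\mid Z)+\mathrm{MI}(Y;W\mid Z), \tag{2}$$

where MI is conditional mutual information under $Q$. In particular, $\Phi$ is monotone in the conditioning set.

For symmetric $Q$ define

$$J_v(Q)=\Phi(X_{v,i}\mid\text{all non-descendants of }X_{v,i}),\qquad J(Q)=\sum_vJ_v(Q).$$

By symmetry the choice of $i$ does not matter. The function $J$ is convex. Under $B^{\rm rep}$ the parents of a copy of $x_v$ have law $B(x_{\pi_v})$, so $J(B^{\rm rep})=I(B\|P)$. Applying the chain rule to $Y$ in topological order, and then (2), gives

$$0\le\Phi(Y\mid Z)\le |Y|\,J(Q). \tag{3}$$

Next we extract $k$ configurations from the replica network. For $t\in[k]^{D_v}$, let $\hat X_{v,t}$ be the copy of $x_v$ whose index at each $u\in D_v$ is the sample index $t|D_u$. Its parents are the variables $\hat X_{u,\,t|D_u}$.

**READ** {

1. for $s=1,\dots,k$, and within this for $v=1,\dots,n$

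 { 1.1. $x^s_v=\hat X_{v,t}$, where $t_u=t^s_u$ for $u\in\pi_v$ and $t_v=s$;

 1.2. $t^s_v=\min\{s'\le s:\ x^{s'}|D_v=x^s|D_v\}$; }

2. return $(x^1,\dots,x^k)$; }

Step 1.2 merges copies that took the same value under the same parents. Without it, the index of a copy could act as a hidden common cause of its children. Write $\mathrm{Read}(Q)$ for the law of the output under $Q$. It is linear in $Q$.

**Lemma 1.** *For ancestral $C$, we have $t^s|C=t^{s'}|C$ if and only if $x^s|C=x^{s'}|C$. Moreover, $\mathrm{Read}(B^{\rm rep})=B^{\otimes k}$.*

*Proof.* By Step 1.2, $t^s_v=t^{s'}_v$ holds exactly when $x^s$ and $x^{s'}$ agree on $D_v$. This proves the first claim.

The variable read at step $(s,v)$ has $t_v=s$, so it has not been read before. Consider its parent $\hat X_{u,\,t^s|D_u}$, and put $s'=t^s_u$. The first claim gives $t^{s'}|\pi_u=t^s|\pi_u$. So this parent was read at step $(s',u)$, and its value is $x^{s'}_u=x^s_u$.

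The variables already read therefore always form an ancestral set. Given their values, the new variable has law $B(x_v\mid x^s_{\pi_v})$. □

## 3 CONVERGENCE OF THE RELAXATION

The next theorem says that a symmetric JPD of small cost behaves like a mixture of BNs with structure $G$.

**Theorem 2.** *Let $G$ be transitive. There is a constant $c'=c'(G)$ such that, for all $k\ge1$, $K\ge0$ and $\delta\in(0,1)$, some $N\le(k(K+2)/\delta)^{c'}$ has the following property. For all state spaces, every BN $P$ on $G$ and every symmetric $Q$ with $J(Q)\le K$, there is a random BN $B$ on $G$ such that*

*(i) $\mathbb E\,I_v(B)\le J_v(Q)$ for every $v$;*

*(ii) $\mathrm{TV}\big(\mathbb E\,B^{\otimes k},\ \mathrm{Read}(Q)\big)\le\delta$.*

We begin by dividing part of the replica network into blocks that are nearly conditionally independent.

A *cell* is a pair $\alpha=(C,t)$, where $C$ is ancestral (possibly empty) and $t\in[k]^C$. We identify it with the set $\{(v,\,t|D_v):v\in C\}$ of sample indices, so $|\alpha|=|C|$. The subcells of $\alpha$ are its restrictions to the ancestral subsets of $C$. The intersection of two cells is a cell. There are at most $\Lambda=(2k)^n$ cells. Order them by size, breaking ties in a fixed way.

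Given *depths* $N\ge N_0\ge N_1\ge\dots\ge N_n=0$, the *block* $Y_\alpha$ consists of all $X_{w,i}$ such that

$$C\subseteq D_w,\qquad i_v=t|D_v\ \ (v\in C),\qquad i_v\in[N_{|\alpha|}]\ \ (v\in D_w\setminus C).$$

Different blocks are disjoint, and $|Y_\alpha|\le n(N_{|\alpha|}+1)^n$. If $C=D_v$, then $Y_\alpha$ contains $\hat X_{v,t}$, which we call its *head*.

Let $Z_\alpha$ be the union of the blocks of the proper subcells of $\alpha$. Let $W_\alpha\supseteq Z_\alpha$ be the union of the blocks of all earlier cells. Both sets are admissible for $Y_\alpha$, for two reasons:

- A parent of a member of $Y_\alpha$ lies in the block of a subcell of $\alpha$, because smaller cells have at least the same depth.
- A descendant of a member of $Y_\alpha$ carries every sample index in $\alpha$, so it lies in no earlier block.

Put $h=k^n$ and $\xi=\delta^2/(2\Lambda)^{2n+1}$. Starting from $\bar N_n=0$, define for $\ell=n,\dots,1$

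$$T_{\ell-1}=\big\lceil n(\bar N_\ell+1)^n(K+1)/\xi\big\rceil,\qquad \bar N_{\ell-1}=\bar N_\ell+hT_{\ell-1}. \tag{4}$$

Take $N=\bar N_0$. Since $n$ is fixed, $N$ obeys the bound in Theorem 2.

**Lemma 2.** *There are depths such that $\mathrm{MI}(Y_\alpha;W_\alpha\mid Z_\alpha)\le\Lambda\xi$ for every cell $\alpha$.*

*Proof.* Describe the depths by their gaps $g_j=N_j-N_{j+1}$. Choose the gaps independently, with $g_j$ uniform on $\{0,h,\dots,(T_j-1)h\}$. Then $N_\ell\le\bar N_\ell$ for all $\ell$, and $N_0+h\le N$.

There is nothing to prove for the empty cell. Fix $\alpha$ with $|\alpha|=\ell\ge1$. Let $g^+$ be $g$ with $g_{\ell-1}$ increased by $h$. This increases $N_0,\dots,N_{\ell-1}$ by $h$ and leaves $Y_\alpha$ unchanged.

For each $v$ choose a permutation of $S_v$ that

- fixes $[N_\ell]$, and fixes the sample index of $\alpha$ at $v$ if there is one;
- adds $h$ to each of $N_\ell+1,\dots,N_0$;
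- sends the remaining sample indices, of which there are at most $h$, into $\{N_\ell+1,\dots,N_\ell+h\}$.

The resulting automorphism $\sigma$ fixes every member of $Y_\alpha$.

Let $\beta$ be an earlier cell and $\gamma=\alpha\cap\beta$. Since $|\beta|\le\ell$ and $\beta\ne\alpha$, the cell $\gamma$ is a proper subcell of $\alpha$. The image under $\sigma$ of a member of $Y_\beta(g)$ has exactly the sample indices in $\gamma$. Its reference indices are at most

$$\max(N_{|\beta|},N_\ell)+h\le N_{|\gamma|}+h .$$

So this image lies in $Y_\gamma(g^+)$. It follows that $\sigma W_\alpha(g)\subseteq Z_\alpha(g^+)$. By symmetry and (2),

$$\begin{aligned}\mathrm{MI}(Y_\alpha;W_\alpha(g)\mid Z_\alpha(g))&=\Phi(Y_\alpha\mid\sigma W_\alpha(g))-\Phi(Y_\alpha\mid Z_\alpha(g))\\&\le\Phi(Y_\alpha\mid Z_\alpha(g^+))-\Phi(Y_\alpha\mid Z_\alpha(g)).\end{aligned}$$

Average over $g_{\ell-1}$ with the other gaps fixed. The last expression telescopes, and by (3) and (4) its average is at most $|Y_\alpha|K/T_{\ell-1}\le\xi$.

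The sum of these nonnegative mutual informations over all cells thus has expectation at most $\Lambda\xi$. Some choice of gaps makes the sum at most $\Lambda\xi$. □

*Proof of Theorem 2.* Fix depths as in Lemma 2. For cells with the same $C$, identify their blocks by renaming sample indices. By symmetry the law of $(Y_\alpha,Z_\alpha)$ under $Q$ then depends only on $C$.

*Step 1: a network of blocks.* We define a law $Q'$ on the blocks by drawing them in order, with $Y_\alpha$ drawn from a kernel $\kappa_C(\cdot\mid Z_\alpha)$. The kernels are defined by induction on $|C|$. Those for smaller sets already determine the law $Q'(z)$ of $Z_\alpha$, and this law depends only on $C$. Put

$$\lambda_C(z)=\min\Big\{1,\frac{Q(z)}{Q'(z)}\Big\},\qquad \kappa_C(y\mid z)=\lambda_C(z)\,Q(y\mid z)+(1-\lambda_C(z))\,P(y\mid z). \tag{5}$$

We take $\lambda_C(z)=0$ if $Q(z)=0$, and $\lambda_C(z)=1$ if $Q'(z)=0<Q(z)$. The factor $\lambda_C$ stops rare but expensive rows from being used more often under $Q'$ than under $Q$.

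Let $d_\ell$ be the TV distance between $Q$ and $Q'$ on the blocks of the cells of size at most $\ell$. Then $d_0=0$. For $|\alpha|=\ell\ge1$,

$$\mathbb E_Q[1-\lambda_C(Z_\alpha)]\le\sum_z(Q'(z)-Q(z))_+\le d_{\ell-1}.$$

Together with Pinsker's inequality and Lemma 2, this gives

$$\mathbb E_Q\,\mathrm{TV}\big(Q(Y_\alpha\mid W_\alpha),\ \kappa_C(\cdot\mid Z_\alpha)\big)\le\sqrt{\Lambda\xi}+d_{\ell-1}.$$

Appending the block $Y_\alpha$ increases the distance between $Q$ and $Q'$ by at most this amount. Hence $d_\ell\le(1+\Lambda)d_{\ell-1}+\Lambda\sqrt{\Lambda\xi}$, and so $d_n\le(2\Lambda)^n\sqrt{\Lambda\xi}\le\delta$. READ inspects only heads of blocks, so

$$\mathrm{TV}(\mathrm{Read}(Q),\mathrm{Read}(Q'))\le\delta. \tag{6}$$

For $C=D_v$, let $\theta_v(\cdot\mid z)$ be the law of the head under $\kappa_C(\cdot\mid z)$. The parents of the head lie in $Z_\alpha$. By (5), $\theta_v(\cdot\mid z)$ is a mixture of $Q(\hat X_{v,t}\mid z)$, with weight $\lambda_C(z)$, and the row $P(\hat X_{v,t}\mid z)$ of the given CPT. Convexity and the inequality $Q'(z)\lambda_C(z)\le Q(z)$ give

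$$\sum_zQ'(z)\,I\big(\theta_v(\cdot\mid z)\,\|\,P(\hat X_{v,t}\mid z)\big)\le\Phi(\hat X_{v,t}\mid Z_\alpha)\le J_v(Q). \tag{7}$$

*Step 2: the random BN.* We now attach blocks to states instead of indices. Go through the ancestral sets $C$ in order of size. For each assignment $x_C$, draw a block value $y(x_C)$ with fresh randomness. Write $z(x_C)$ for the family of values $y(x_{C'})$, where $C'$ ranges over the proper ancestral subsets of $C$.

- If $C$ is not of the form $D_v$, draw $y(x_C)$ from $\kappa_C(\cdot\mid z(x_C))$.
- If $C=D_v$, then $z(x_C)$ depends only on $x_{\pi_v}$. Define
$$B(x_v\mid x_{\pi_v})=\theta_v(x_v\mid z(x_C)).$$
Draw $y(x_C)$ from $\kappa_C(\cdot\mid z(x_C))$ conditioned on its head being $x_v$. If that event has probability zero, take any block value with that head.

This defines a random BN $B$ on $G$. In the second case we have the identity

$$\kappa_C(y\mid z)\,\mathbf 1[\text{head of }y=x_v]=\theta_v(x_v\mid z)\,\Pr[y(x_C)=y\mid z(x_C)=z]. \tag{8}$$

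To prove (i), draw $B$ and then draw $x_{\pi_v}$ from $B$. Since $\pi_v$ is ancestral, $B(x_{\pi_v})$ is the product of the factors $\theta_u$ over $u\in\pi_v$. Apply (8) to each such $u$. This shows that the family $(y(x_{C'}))_{C'\subseteq\pi_v}$ has the law of $Z_\alpha$ under $Q'$, where $\alpha=(D_v,t)$. Its heads are $x_{\pi_v}$. Thus $\mathbb E\,I_v(B)$ is the left side of (7), which proves (i).

*Step 3: the law of the samples.* By (6) it remains to show that $\mathrm{Read}(Q')=\mathbb E\,B^{\otimes k}$.

Fix $x^1,\dots,x^k$. These determine $t^1,\dots,t^k$ through Step 1.2 of READ. Let $\mathcal A$ be the set of cells $(C,t^s|C)$, over all $s$ and all ancestral $C$. It is closed under taking subcells. By Lemma 1 its members correspond one to one to the distinct assignments $x^s|C$.

READ returns $x^1,\dots,x^k$ exactly when, for each pair $(s,v)$, the head of the cell

$$\alpha_{s,v}=\big(D_v,\ (t^s|\pi_v,\ s)\big)$$

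equals $x^s_v$. These cells are distinct, and all their proper subcells lie in $\mathcal A$. There are two kinds of pairs.

- If $t^s_v=s$, then $\alpha_{s,v}\in\mathcal A$. Each cell of $\mathcal A$ that has a head arises from exactly one such pair.
- If $t^s_v<s$, then no $s'$ has $t^{s'}_v=s$, so $\alpha_{s,v}\notin\mathcal A$. Summing out its block contributes the factor $\theta_v(x^s_v\mid z_{\alpha_{s,v}})$.

All other blocks sum out to 1. Now apply (8) to the pairs of the first kind. The $Q'$-probability of the output $x^1,\dots,x^k$ becomes

$$\sum_{(y_\alpha)_{\alpha\in\mathcal A}}\Pr\big[y(x^s|C)=y_{(C,\,t^s|C)}\text{ for all }s,C\big]\ \prod_{s,v}\theta_v(x^s_v\mid z_{\alpha_{s,v}}).$$

This equals $\mathbb E\prod_{s,v}B(x^s_v\mid x^s_{\pi_v})=\mathbb E\prod_sB(x^s)$, which proves (ii). □

## 4 THE ALGORITHM

We may assume that $G$ itself is transitive, since CPTs for an equivalent DAG can be extracted from the JPD in polynomial time. Say that $(x^1,\dots,x^k)$ *passes* if $\frac1k\sum_sf_j(x^s)\le\eta+\varepsilon/2$ for every $j$.

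**REPLICA-FIT**$(G,P,f_1,\dots,f_m,\eta,K,\varepsilon)$ {

1. $\delta=\varepsilon/(16(K+1))$; $k=\lceil8\varepsilon^{-2}\log(m/\delta)\rceil$; take $N$ from (4), with $K+1$ in place of $K$;

2. find a symmetric $Q$ such that $J(Q)\le K+\varepsilon/4$ and $\mathrm{Read}(Q)$ passes with probability at least $1-\delta$;

3. for each choice of depths, repeat $\lceil8(K+1)/\varepsilon\rceil$ times

 { 3.1. draw $B$ as in the proof of Theorem 2;

 3.2. compute $\mathrm{err}(B)$, and compute $I(B\|P)$ to within $\varepsilon/8$;

 3.3. if $\mathrm{err}(B)\le\eta+\varepsilon$ and the computed divergence is at most $K+7\varepsilon/8$, return $B$; } }

*Proof of Theorem 1(a).* Any returned BN satisfies (1) by Step 3.3. Assume now that the promise holds.

The JPD $(P^*)^{\rm rep}$ is symmetric and has $J\le K$. By Lemma 1 and Hoeffding's inequality, its samples fail to pass with probability at most $m\,e^{-k\varepsilon^2/8}\le\delta$. So Step 2 has a solution, with slack $\varepsilon/4$ in the bound on $J$.

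Step 2 can be carried out by linear programming. Every condition other than the bound on $J$ is linear in $Q$. The function $J$ is a sum of terms $a\log(a/(bp))$, where $0\le a\le b$ are linear in $Q$ and $p$ is a CPT entry of $P$. When $p=0$, require $a=0$. For the other terms use the inequality

$$a\log(a/b)\ge a(1+\log s)-bs\qquad(s>0).$$

The maximum of the right side over $s\in\{1/U,2/U,\dots,1\}$ is within $b/U$ of the left side, as is seen by taking the least such $s\ge a/b$. Over all terms, the $b$'s sum to at most $nL$ and the $a$'s sum to $n$. Take $U=\lceil16nL/\varepsilon\rceil$, and round each coefficient of $a$ to within $\varepsilon/(16n)$. This gives a rational, convex, piecewise linear $\tilde J$ with $|\tilde J-J|\le\varepsilon/8$. The linear program with $\tilde J\le K+\varepsilon/8$ is feasible, and any solution meets Step 2.

Consider depths that satisfy Lemma 2. By Theorem 2(ii), $k$ samples from the random $B$ fail to pass with probability at most $2\delta$. A BN with error above $\eta+\varepsilon$ fails with probability at least $1/2$, again by Hoeffding's inequality. Therefore

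$$\Pr[\mathrm{err}(B)>\eta+\varepsilon]\le4\delta .$$

By Theorem 2(i) and Markov's inequality,

$$\Pr[I(B\|P)\le K+3\varepsilon/4]\ \ge\ 1-\frac{K+\varepsilon/4}{K+3\varepsilon/4}\ \ge\ \frac{\varepsilon}{2(K+1)}=8\delta .$$

Each draw is thus accepted with probability at least $4\delta$. One of the repetitions succeeds with probability at least $1-e^{-2}$.

The table of $Q$ has at most $L^{n(N+k^n)^n}$ entries, and there are at most $(N+1)^n$ choices of depths. The linear program has size polynomial in the table and in $L/\varepsilon$. The kernels (5) arise from $n+1$ rounds of rational arithmetic on such tables, so they also have polynomial size. Sampling from them with fair coins can be cut off at a negligible loss in success probability. Finally, $k$ and $N$ are polynomial in $(K+\log m+2)/\varepsilon$. This gives the stated time. □

The method has two further uses. First, for an arbitrary DAG one can run REPLICA-FIT on its transitive closure. The result has new edges only from ancestors to descendants, and up to $\varepsilon$ it is as good as any BN with the original structure.

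Second, on a transitive DAG any CPT can be frozen by adding the linear condition $J_v(Q)=0$, which forces $\theta_v$ to equal the given table. Consider a fixed transitive influence diagram with a bounded number of actions and utilities in $[0,1]$. Freeze the chance nodes and let $P$ be uniform at the decision nodes, so that $K$ is bounded. This gives a randomized additive polynomial-time approximation scheme for the optimal expected utility, however many states the observations have.

## 5 ALL OTHER STRUCTURES

We first find a small obstruction in every remaining structure. A graphical characterization of the models in Theorem 1(a) is given in [3], and we prove the form that we need. An edge $a\to b$ is *covered* if $\pi_b=\pi_a\cup\{a\}$. Reversing a covered edge gives a Markov equivalent DAG [15].

**Lemma 3.** *If $G$ is not Markov equivalent to a transitive DAG, then some DAG equivalent to $G$ has four nodes that induce one of the following:*

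*Type I: the edges $a\to b\leftarrow c$ and $b\to d$, with or without $c\to d$;*

*Type II: a path with no collider, or a 4-cycle with exactly one collider.*

*Proof.* Among the DAGs equivalent to $G$, take one that maximizes $\sum_v\deg(v)\,\mathrm{outdeg}(v)$. In it, every covered edge $a\to b$ has $\deg(a)\ge\deg(b)$, since otherwise reversing the edge would increase the sum.

This DAG is not transitive, so it has a path $a\to b\to d$ with $a$ and $d$ non-adjacent. Fix a topological order. Choose such a path with $b$ as early as possible and, subject to that, $a$ as late as possible.

*Case 1.* Some parent $c\ne a$ of $b$ is not adjacent to $a$. Then the four nodes induce Type I.

*Case 2.* Some neighbor $c\ne b$ of $a$ is not adjacent to $b$. Then $c,a,b,d$ is a path with no collider at $a$ or $b$. If $c$ and $d$ are not adjacent, it is an induced path. If they are adjacent, the induced 4-cycle has a collider by acyclicity, and only one of $c,d$ can be a collider. Both outcomes are of Type II.

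Suppose neither case occurs. Then every neighbor of $a$ other than $b$ is a neighbor of $b$, and $b$ has the additional neighbor $d$. So $\deg(b)>\deg(a)$, and $a\to b$ is not covered. Every parent of $a$ is a parent of $b$. Hence some parent $c\ne a$ of $b$ is not a parent of $a$. As Case 1 fails, $a\to c\to b$. The choice of $a$ forces $c\to d$. The path $a\to c\to d$ then contradicts the choice of $b$. □

We reduce from three-dimensional matching. An instance has three disjoint sets of $q$ elements each, and a family $\mathcal T$ of triples with one element from each set. Petrank [16] proved that there are constants $\Delta\ge3$ and $\gamma>0$ for which the following is NP-hard. Given an instance in which each element lies in between 1 and $\Delta$ triples, distinguish the case that a perfect matching exists from the case that every matching has fewer than $(1-\gamma)q$ triples.

*Proof of Theorem 1(b).* The problem depends only on $\mathbf P_G$, so we may pass to the DAG of Lemma 3. Give a single state to each node outside the four. Then $\mathbf P_G$ is the model of the induced subgraph.

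In both constructions below, $P$ is uniform on its support $\Omega$. Any $P'$ of finite divergence is supported in $\Omega$ and has

$$I(P'\|P)=\log|\Omega|-H(P'),$$

where $H$ denotes entropy. We write $o(1)$ for quantities that tend to 0 with $\varepsilon$, uniformly over all instances.

*Type I.* Let $a$ be a uniform triple, $c$ an independent uniform position in $\{1,2,3\}$, and $b$ the element $a_c$. Let $d$ be independent and uniform on $[\Delta]$. Let $E$ be the event that $a$ is the $d$-th triple containing $b$. Put

$$K=\log\frac{|\Omega|}{3q}=\log\frac{\Delta|\mathcal T|}{q}\le2\log\Delta .$$

Suppose a perfect matching exists. Make $a$ uniform on it, and let $d$ point to the matching triple that contains $b$. This BN does not use the edge $c\to d$. It has $P'(E)=1$ and entropy $\log3q$, so its divergence is $K$.

Conversely, let $P'\in\mathbf P_G$ have $P'(E)\ge1-\varepsilon$ and $H(P')\ge\log3q-\varepsilon$. Since $b$ determines $c$, the variables $a$ and $d$ are independent given $b$, with or without the edge $c\to d$. Given $b$, each of them has at most $\Delta$ values, and on $E$ each determines the other. Fano's inequality gives

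$$H(a\mid b)=H(a\mid b,d)=o(1),\qquad H(d\mid a,b)=o(1).$$

Thus $H(b)\ge\log3q-o(1)$. By Pinsker's inequality, $b$ is within $o(1)$ of uniform on the $3q$ elements. In particular, for small $\varepsilon$ each position $c$ has probability at least $1/4$.

Let $\tau(b)$ be a most likely value of $a$ given $b$. The triple named by $d$ is a randomized guess of $a$ from $b$, so $P'(a\ne\tau(b))\le\varepsilon$. The set

$$\mathcal M=\{a:\ \tau(a_1)=\tau(a_2)=\tau(a_3)=a\}$$

is a matching. Because $a$ and $c$ are independent, $P'(a\notin\mathcal M)\le4\varepsilon$. So $\mathcal M$ covers $b$ with probability at least $1-4\varepsilon$. As $b$ is nearly uniform, $|\mathcal M|\ge(1-o(1))q$.

*Type II.* Build a formula with one Boolean variable for each triple. Each element gives a positive clause, saying that some triple containing it is chosen. Each pair of intersecting triples gives a negative clause, saying that they are not both chosen. There are $F\le3q\Delta^2$ clauses, each with at most $\Delta$ variables.

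A perfect matching satisfies the formula. Conversely, suppose an assignment violates $j$ clauses. Deleting one triple from each violated pair leaves a matching of size at least $q-j$.

The four nodes are a clause $A$, a variable $B$ of that clause, a truth value $Y$, and a position $X\in[\Delta]$. On the path, place them in the order $X,A,B,Y$. On the cycle, let $X$ be the collider, with parents $A$ and $Y$. The model of the cycle is defined by

$$A\perp Y\mid B,\qquad X\perp B\mid(A,Y), \tag{9}$$

and it contains the model of the path.

Under $P$, let $(A,B)$ be uniform over incident pairs, and let $X$ and $Y$ be uniform and independent of everything else. Let $E$ be the event that $B$ is the $X$-th variable of $A$ and that $Y$ equals the sign of $A$. Put $K=\log(|\Omega|/F)\le\log(2\Delta^2)$.

Given a satisfying assignment, choose one satisfying variable in each clause. Make $A$ uniform, and let $B$ be its chosen variable. Let $X$ be the position of that variable, and let $Y$ be its value. Then $X$ is a function of $A$ and $Y$ is a function of $B$, so this JPD lies in the model of the path. It has $P'(E)=1$ and divergence $K$.

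Conversely, let $P'$ satisfy (9), with $P'(E)\ge1-\varepsilon$ and $H(P')\ge\log F-\varepsilon$. By Fano's inequality and (9), each of

$$H(Y\mid A),\qquad H(B\mid A,Y)=H(B\mid A,Y,X),\qquad H(X\mid A,B)$$

is $o(1)$. Hence $H(A)\ge\log F-o(1)$, and $A$ is within $o(1)$ of uniform.

Give each Boolean variable $b$ an independent value drawn from $P'(Y\mid B=b)$. Draw $(A,B)$ from $P'$, independently of this assignment. Since $A\perp Y\mid B$, the clause $A$ is satisfied with probability at least $1-\varepsilon$. Some assignment therefore violates only $o(1)F$ clauses, and it gives a matching of size $(1-o(1))q$.

In both types, a small enough constant $\varepsilon$ forces a matching of size at least $(1-\gamma)q$. Take $\varepsilon_0$ to be half of this constant, and round $K$ up to a rational number by at most $\varepsilon_0$. All tables have size polynomial in $q$. □

The quasi-polynomial time in Theorem 1(a) is unlikely to be removable when $K$ and $m$ are unrestricted. Two non-adjacent nodes can hold the mixed strategies of a two-player game. The Nash conditions and a lower bound on welfare are then tests. Approximating the best Nash equilibrium needs quasi-polynomial time under the Exponential Time Hypothesis [17].

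The classification is for a fixed structure, and the constant $c(G)$ in our proof grows quickly with $n$. REPLICA-FIT is therefore a complexity result rather than a practical replacement for E-IPFP. We leave open whether the exponent of $L$ can be made independent of $K$, $m$ and $\varepsilon$, and whether polynomial time is possible for fixed $K$ and $\varepsilon$ with any number of tests.
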